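# Factorial Lower Bounds for Random Restarts of Steepest Descent in the Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

Keywords: Multistart Methods, Minimax, Basins of Attraction, Traveling Salesman Problem.

AMS Subject Classification: 90C27, 65K10.

## Abstract

We ask how far local search can reduce the minimax number of random restarts below that of blind sampling. The problem is the symmetric traveling salesman problem on $n$ cities, and the local algorithm is steepest-descent $k$-opt. For every fixed $k\ge2$ and all large $n$ we construct a metric instance in which only $e^{o(n)}$ tours descend to the optimum, however ties are broken. For $k=2$ the number is $n^{O(\log n)}$. Hence the minimax expected number of restarts, over restart distributions chosen without knowledge of the instance, is $n!\,e^{-o(n)}$. For $k=2$ and even $n$ we also give an explicit instance in the Euclidean plane on which uniform restarting needs at least $\sqrt{n!}\,e^{-O(n)}$ starts on average.

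## 1. Introduction

This paper concerns the worst case of the random restart method, in which a local algorithm is run from independent random starting points until one run ends at a global minimum. Hu, Shonkwiler and Spruill (1994) argue in their Lemma 2.1 that the uniform restart distribution is minimax. Their proof puts the minimax expected number of restarts on a domain of $N$ points at $N-1$, and they offer the planar traveling salesman problem (TSP) as an application.

The value $N-1$ is that of sampling with no local search at all. It presumes that the basin of the global minimum can be a single point, which is impossible for steepest descent on tours. We study how much this value can be improved.

There are three findings. First, for metric instances it can hardly be improved. With steepest 2-opt the minimax value lies between $n!/n^{O(\log n)}$ and $(n-3)!$, and with steepest $k$-opt, for any fixed $k$, it is $n!\,e^{-o(n)}$. Second, for steepest 2-opt and even $n$ it remains of order $e^{\Theta(n\log n)}$ in the plane, although cities in general position there admit only exponentially many local minima. Third, on these instances independent processors give essentially linear speedup until their number is itself factorial. For comparison, the dynamic program of Held and Karp (1962) solves every instance in $O(n^22^n)$ operations.

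The closest earlier work is that of Papadimitriou and Steiglitz (1978). Their instances on $8r$ cities have one optimal tour and $2^{r-1}(r-1)!$ very poor tours which cannot be improved by changing fewer than $3r$ edges. Those tours are a vanishing fraction of all tours, so their number does not by itself make success from a random start unlikely. Lin (1965) estimated the success probability of 3-opt empirically. Chandra, Karloff and Tovey (1999), Englert, Röglin and Vöcking (2014), and Heimann, Hoang and Hougardy (2026) construct poor local minima or long descents from specially chosen tours. Manthey and van Rhijn (2024) bound the expected number of 2-opt local minima in random instances. We know of no earlier factorial lower bound on the number of restarts of steepest $k$-opt, metric or planar.

We now fix terminology. A *tour* is the edge set of a Hamiltonian cycle on $n\ge4$ cities. The set $D$ of tours has $N=(n-1)!/2$ members, and an instance is identified with its length function $f$ on $D$. Tours $x$ and $y$ are *neighbors* if $|x\setminus y|\le k$, and passing to a different neighbor is a *move*. In any move the removed edges and the added edges cover the same cities. A *steepest descent* repeatedly moves to a shortest neighbor, as long as that neighbor is strictly shorter.

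The local algorithm is steepest descent with an arbitrary fixed rule for choosing among tied neighbors of a tour. Following Hu, Shonkwiler and Spruill, the *min-bin* $M(f)$ is the set of tours which this algorithm takes to a global minimum. The epoch $E$ is the number of starts preceding the first start in $M(f)$. We write $M^+(f)\supseteq M(f)$ for the set of tours from which *some* steepest descent ends at a global minimum. Implied constants depend only on $k$.

The two main theorems are proved in the appendix.

## 2. The Minimax Value of Restart

If starts are drawn independently from $\mathbb P$ and $\theta=\mathbb P[M(f)]$, then $\mathbb E[E(f)]=1/\theta-1$. For a family $\mathbb F$ of instances put

$$V_k(\mathbb F)=\inf_{\mathbb P}\,\sup_{f\in\mathbb F}\,\mathbb E[E(f)].$$

Condition (A) of Hu, Shonkwiler and Spruill asks that each point be the unique minimizer of some member of the family. This does not control the size of the min-bin, and alone it does not make the uniform distribution minimax. For example, take steepest descent on a path of three points, with all injective functions allowed. A start at the middle point always succeeds, while a uniform start may fail.

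For the TSP one can use symmetry instead.

**Lemma 2.1.** *Let $k\ge2$ and let $\mathbb F$ be closed under relabeling of the cities. For every $f\in\mathbb F$,*

$$\frac{N}{|M^+(f)|}-1\le V_k(\mathbb F)\le(n-3)!-1 .$$

**Proof.** Let $\pi$ be a uniformly random relabeling. Then $M^+(\pi f)=\pi M^+(f)$. Relabelings act transitively on $D$, so each fixed tour lies in this set with probability $|M^+(f)|/N$. Thus for any $\mathbb P$ some $\pi$ has $\mathbb P[M(\pi f)]\le|M^+(f)|/N$, which gives the lower bound.

Every min-bin contains an optimal tour and the $n(n-3)/2$ tours obtained from it by exchanging two edges. Under the uniform distribution, therefore,

$$\theta\ge\frac{(n-1)(n-2)}{2N}=\frac1{(n-3)!}.\qquad\square$$

It remains to find instances with $M^+(f)$ small.

## 3. Analysis of a Metric Example

Put

$$\tau=n^{1-1/(k-1)^2}(\log n)^{1/(k-1)} .$$

Then $\tau=\log n$ when $k=2$, and $\tau\log n=o(n)$ for each fixed $k$.

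**Theorem 3.1.** *Fix $k\ge2$. For all sufficiently large $n$ there is a metric instance $f$, with edge lengths in a fixed set of four integers and with a unique optimal tour, such that every steepest descent ending at that tour has $O(\tau)$ steps. In particular,*

$$|M^+(f)|\le e^{O(\tau\log n)} .$$

Lemma 2.1 now gives the minimax value.

**Corollary 3.2.** *For the family $\mathbb F$ of metric instances on $n$ cities, with $k\ge 2$ fixed and $n$ large,*

$$n!\,e^{-O(\tau\log n)}\le V_k(\mathbb F)\le(n-3)!-1 .$$

*For $k=2$ the lower bound is $n!/n^{O(\log n)}$.*

The instance is as follows. Let $H$ be the tour $1,2,\dots,n$, and call a pair of cities not in $H$ a *chord*. Lemma 6.2 supplies a set $L$ of chords, called *light*. The other chords are *heavy*. A heavy chord is *even* or *odd* according to the parity of its smaller endpoint. With $B=2k+1$, assign the lengths in Table 1.

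| edge of $H$ | light chord | odd heavy chord | even heavy chord |
|---|---|---|---|
| $2B^2$ | $2B^2+1$ | $3B^2$ | $3B^2+B$ |

Table 1

All lengths are within a factor 2 of one another, so the triangle inequality holds. Clearly $H$ is the unique optimum.

The set $L$ is rich enough that, among any large set of chords in a tour, some $k$ can be traded for light ones. Steepest descent therefore removes even heavy chords $k$ at a time while they are plentiful. A move which trades heavy chords for edges of $H$ must, apart from one exceptional edge, remove chords of both parities. So the descent passes over the moves which would build $H$.

For $k=2$, every successful start already contains all but $O(\log n)$ edges of the optimum. If the triangle inequality is dropped, the same bounds apply to approximation. Subtracting $2B^2-\epsilon$ from every length changes no descent, and leaves $H$ with length $n\epsilon$ while every other tour has length at least 2.

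## 4. A Planar Example

Identify the plane with $\mathbb C$ and let $\lambda=600-800\,\mathrm i$, so that $|\lambda|=1000$. For $n=2r$ take the cities

$$p_j=\lambda^j,\qquad q_j=\mathrm i\lambda^j,\qquad 1\le j\le r .$$

They lie on two logarithmic spirals and have integer coordinates of $O(n)$ digits.

**Theorem 4.1.** *Let $k=2$ and $r\ge3$, and let $f$ be Euclidean tour length on these cities. The unique optimal tour is $p_1,\dots,p_r,q_r,\dots,q_1$, and*

$$(r-2)!\le|M(f)|\le|M^+(f)|\le n^2\,140^r\,r!\,.$$

Since $2^{-r}\sqrt{n!}\le r!\le\sqrt{n!}$, a uniform start succeeds with probability $1/\sqrt{n!}$, up to a factor exponential in $n$. Lemma 2.1 gives the following.

**Corollary 4.2.** *For the family $\mathbb F$ of planar Euclidean instances on $n$ cities, with $n$ even and large,*

$$\sqrt{n!}\;e^{-O(n)}\le V_2(\mathbb F)\le(n-3)!-1 .$$

The number of local minima does not explain this. The length comparisons in the proof are strict, so the cities may be displaced slightly to make no three collinear. A local minimum then has no crossing edges, and Ajtai, Chvátal, Newborn and Szemerédi (1982) show that there are only $e^{O(n)}$ such tours. The average basin thus has probability at least $e^{-O(n)}$, while the min-bin has probability $n^{-n/2+o(n)}$.

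## 5. Ensemble and Parallel Analysis

Let $f$ be either of the instances above and put $\delta=|M^+(f)|/N$.

Consider the ensemble obtained by relabeling $f$ uniformly at random. Suppose the starts are independent of the relabeling; they may depend on one another in any way. As in Lemma 2.1, each start succeeds with probability at most $\delta$. So the first $t$ starts all fail with probability at least $1-t\delta$. Stratified or quasi-random starts do not remove the obstruction.

Next let $m<1/\delta$ independent processors restart uniformly, and let $E_m$ be the least of their epochs. Since $\theta\le\delta$,

$$\mathbb E[E_m]=\frac1{1-(1-\theta)^m}-1\ge\frac1{m\delta}-1,$$

and the speedup satisfies

$$\frac{\mathbb E[E]}{\mathbb E[E_m]}=\frac{1-(1-\theta)^m}{\theta(1-\theta)^{m-1}}\le\frac m{1-m\delta}.$$

The exponential growth of this ratio, observed by Hu, Shonkwiler and Spruill, therefore cannot begin until $m$ is of order $1/\delta$.

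Our proofs use the steepest-descent rule and do not cover first-improvement or random-improvement rules. We have not determined whether the min-bin in Theorem 3.1 can be made polynomial, nor the exact power of $n!$ in Corollary 4.2.

## 6. Appendix of Proofs

### Proof of Theorem 3.1

The set $L$ is obtained by marking chords at random and deleting a maximal disjoint family of unwanted configurations. This method is that of Krivelevich (1995). The estimates for disjoint families follow Alon and Spencer (2016, Chapter 8), where one also finds the one result we quote.

**Janson's inequality.** *Let the elements of a finite set be marked independently with probability $\rho$, and let $\mathcal C$ be a family of subsets. The probability that no member of $\mathcal C$ is wholly marked is at most $e^{-\mu+\Delta/2}$. Here $\mu=\sum_C\rho^{|C|}$, and $\Delta=\sum\rho^{|C\cup C'|}$ is summed over ordered pairs of distinct intersecting members.*

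Call a set of chords *forbidden* if it equals $y\setminus H$ for a neighbor $y\ne H$ of $H$. Let $\eta>0$ be a small constant, fixed below, and define $\rho$ by

$$n^{k-2}\rho^{k-1}=\eta .$$

Then $n\rho=(\eta n)^{1/(k-1)}\ge1$ for large $n$. Mark each chord independently with probability $\rho$. Choose a maximal family $\mathcal Z$ of pairwise disjoint, wholly marked forbidden sets. Let $L$ consist of the marked chords lying in no member of $\mathcal Z$. By maximality, no forbidden set is contained in $L$.

Two pairs of cities are *separated* if no edge of $H$ meets both. In particular they are disjoint. A *test* is a sequence $S_1,\dots,S_k$ of nonempty lists of ordered pairs of distinct cities, such that all listed pairs are mutually separated and the pairs in $S_1$ are chords.

Each selection of one pair $(a_i,b_i)$ from each $S_i$ defines a *candidate*, the set of $k$ chords

$$C=\{a_1a_2,\ b_{k-1}b_k\}\cup\{b_ia_{i+2}:1\le i\le k-2\}. \tag{6.1}$$

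Suppose a tour traverses the edges $a_1b_1,\dots,a_kb_k$ in this order and direction. Replacing them by $C$ gives a tour, since it reverses in place each of the $k-1$ sections between them.

The chords of $C$ link the selected pairs in a single cycle of length $k$ (a double link if $k=2$). Hence

$$\text{any } i \text{ chords of } C,\ 1\le i<k,\ \text{meet at least } i+1 \text{ selected pairs.} \tag{6.2}$$

A test *passes* if one of its candidates is contained in $L$.

**Lemma 6.1.** *For a suitable $\eta=\eta(k)$ and all large $n$, each fixed test fails with probability at most $2e^{-\mu/(8k)}$, where $\mu=\rho^k\prod_i|S_i|$.*

**Proof.** We first show that there is a constant $K=K(k)\ge k$ such that, for each candidate $C$,

$$\sum_Y\rho^{|Y\setminus C|}\le K\eta, \tag{6.3}$$

where $Y$ runs over the forbidden sets meeting $C$ and the other candidates meeting $C$.

The set $C$ is not itself forbidden. Otherwise some edge of $H$ would join $a_1$ to another city of $C$. This is impossible, because $a_1b_1$ is a chord and the selected pairs are separated. So if $|Y|=j\le k$ and $|Y\cap C|=i$, then $1\le i<k$.

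There are $O(n^{j-i-1})$ such sets $Y$. If $Y$ is a candidate, then by (6.2) it shares at least $i+1$ selected pairs with $C$, and each remaining pair has at most $n$ choices.

If $Y=y\setminus H$ is forbidden, it is determined up to $O(1)$ choices by the $j$ edges of $H\setminus y$, which cover the same cities. By (6.2) and separation, at least $i+1$ of those edges meet cities of $C$. So $j\ge i+1$, these $i+1$ edges have $O(1)$ choices, and each other edge has at most $n$.

Since

$$n^{j-i-1}\rho^{j-i}=\rho(n\rho)^{j-i-1}\le\rho(n\rho)^{k-2}=\eta,$$

inequality (6.3) follows. Fix $\eta=1/(60kK)$.

Let $X$ be the largest size of a family of pairwise disjoint, wholly marked candidates. A chord belongs to at most $n^{k-2}$ candidates. So, given $j\le\mu$ disjoint candidates, the expected number of wholly marked candidates disjoint from all of them is at least

$$\mu-jkn^{k-2}\rho^k\ge\mu-k\eta\mu .$$

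If $X=j$, some $j$ disjoint candidates are wholly marked and no candidate disjoint from them is. For a given family these two events are independent. Janson's inequality and (6.3) give

$$\mathbb P[X=j]\le\frac{\mu^j}{j!}\,e^{-\mu+(k+K)\eta\mu}\qquad(j\le\mu).$$

As $\sum_{j\le\mu/4}\mu^j/j!\le(4e)^{\mu/4}\le e^{0.6\mu}$, we obtain $\mathbb P[X\le\mu/4]\le e^{-\mu/4}$.

Now suppose that $X>\mu/4$ and the test fails. Take disjoint, wholly marked candidates $C_1,\dots,C_X$. Each $C_i$ meets some $Z_i\in\mathcal Z$. Draw an arc from $i$ to $i'\ne i$ when $Z_i$ meets $C_{i'}$.

All out-degrees are at most $k-1$. The underlying graph therefore has average degree at most $2k-2$, and has an independent set of size $w=\lceil\mu/(8k)\rceil$. On this set the $Z_i$ are distinct, so the unions $C_i\cup Z_i$ are pairwise disjoint. They are also wholly marked.

By (6.3), the sum of $\rho^{|C\cup Z|}$ over all intersecting pairs of a candidate and a forbidden set is at most $K\eta\mu$. The probability that $w$ such pairs have disjoint, wholly marked unions is thus at most

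$$\frac{(K\eta\mu)^w}{w!}\le(8ekK\eta)^w\le e^{-w}.$$

Adding the two bounds proves the lemma. □

**Lemma 6.2.** *For all large $n$ there are a set $L$ of chords and a positive integer $\ell=O(\tau)$ with the following properties.*

*(a) No forbidden set is contained in $L$.*

*(b) If $x$ is a tour, $R\subseteq x\setminus H$ and $|R|\ge\ell$, then some move from $x$ replaces $k$ members of $R$ by $k$ members of $L$.*

*(c) If $x$ is a tour with $u$ chords, $1\le u\le n/100$, and $R\subseteq x\setminus H$ has $|R|\ge u/(2k)$, then some move from $x$ replaces one member of $R$ and $k-1$ edges of $H$ by $k$ members of $L$.*

**Proof.** The random set $L$ always satisfies (a). We show that it satisfies (b) and (c) with probability tending to 1.

An edge of a tour fails to be separated from at most 12 edges of that tour, itself included. So any set of edges of a tour has a mutually separated subset containing at least one twelfth of them.

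For (b), put $t=\lceil A\tau\rceil$ with $A$ constant, and consider all tests with $|S_1|=\dots=|S_k|=t$. There are at most $n^{2kt}$ of them. Each has

$$\mu/t=t^{k-1}\rho^k\ge A^{k-1}\eta^{k/(k-1)}\log n\ge24k^2\log n$$

when $A$ is large enough. By Lemma 6.1 they all pass with probability at least $1-2n^{-kt}$.

Put $\ell=12kt$. Given $x$ and $R$, choose $kt$ separated members of $R$, direct them along $x$, and divide them into $k$ consecutive lists of size $t$. A candidate contained in $L$ gives the required move.

For (c), we assign one test to each pair $(x,R)$ before the chords are marked. Cut $x$ into two arcs, each containing at least $0.49n$ edges of $H$. One arc contains at least half of $R$. From it choose a separated list $S_1\subseteq R$ with $|S_1|\ge u/(48k)$.

The other arc has at least $0.49n-12u\ge0.37n$ edges of $H$ separated from all of $S_1$. Choose a separated twelfth of these and divide it into consecutive lists $S_2,\dots,S_k$, each of size at least $n/(40k)$. Direct all pairs along $x$. For positive constants $c,c'$, this test has

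$$\mu\ge c\,u\,n^{k-1}\rho^k=c'\,u\,n^{1/(k-1)} .$$

A tour is determined by its $u$ chords and the $u$ edges of $H$ that it omits. So there are at most $n^{3u}$ tours with $u$ chords, and at most $n^{4u}$ pairs $(x,R)$. The probability that one of the assigned tests fails is at most

$$\sum_{u\ge1}2n^{4u}\exp\left(-c'u\,n^{1/(k-1)}/(8k)\right)\longrightarrow0 .\qquad\square$$

We now use this $L$ in Table 1. Let $h(x)$, $g(x)$ and $l(x)$ count the heavy, even heavy and light chords of a tour $x$. Then

$$f(x)=2B^2n+B^2h(x)+Bg(x)+l(x).$$

Between two neighbors of one tour, each of $g$ and $l$ differs by at most $2k=B-1$. So a steepest step minimizes $(h,g,l)$ lexicographically over the neighbors. In particular it never increases $h$.

Let $x_s,x_{s-1},\dots,x_0=H$ be a steepest descent, numbered backward. The tour $x_j$ has at most $kj$ chords. We claim that

$$h(x_j)\ge j\qquad\text{for }1\le j\le\min\{s,\ n/(100k)\}. \tag{6.4}$$

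For $j=1$ this follows from (a). For $j\ge2$, induction gives $h(x_j)\ge h(x_{j-1})\ge j-1\ge j/2$. Thus (c) applies to the set of heavy chords of $x_j$ and provides a move lowering $h$. The steepest step must also lower $h$, so $h(x_j)\ge h(x_{j-1})+1\ge j$.

Suppose $s>\ell$, and call the steps from $x_s$ to $x_\ell$ *early*. Since $\ell\le n/(100k)$ for large $n$, (6.4) shows that each early step begins with at least $\ell$ heavy chords. By (b), a move lowering $h$ by $k$ is available. Hence every early step removes $k$ heavy chords and adds no heavy chord.

No light chord or edge of $H$ is removed in an early step, so all edges added in early steps are distinct and belong to $x_\ell$. It follows that at most $k\ell$ early steps add a light chord, and at most one adds the edge $\{n,1\}$. Call the remaining early steps *regular*.

A regular step adds only edges $\{i,i+1\}$ with $i<n$. Take the added edge with the least $i$. All endpoints of the removed chords are at least $i$. One removed chord meets $i$, so its smaller endpoint is $i$. One meets $i+1$ and is not $\{i,i+1\}$, so its smaller endpoint is $i+1$. Thus a regular step removes both an even and an odd heavy chord, and lowers $g$ by at least 1 and at most $k-1$.

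Consequently $g<\ell$ at the start of each regular step. Otherwise (b), applied to the even heavy chords, would give a better move, lowering both $h$ and $g$ by $k$. Since no early step increases $g$, there are at most $\ell-1$ regular steps. Altogether,

$$s\le\ell+(k\ell+1)+(\ell-1)=(k+2)\ell=O(\tau).$$

Every tour in $M^+(f)$ therefore has $O(\tau)$ chords. As at most $n^{3u}$ tours have $u$ chords, $|M^+(f)|\le e^{O(\tau\log n)}$. □

### Proof of Theorem 4.1

We use the savings of Clarke and Wright (1964), taken with respect to the origin:

$$s(uv)=|u|+|v|-|u-v| .$$

They satisfy $0\le s(uv)\le2\min\{|u|,|v|\}$, and

$$f(x)=2\sum_v|v|-\sum_{e\in x}s(e).$$

In any tour, the edges meeting a city of index less than $j$ have total saving at most

$$8\sum_{\nu<j}1000^\nu<0.009\cdot1000^j. \tag{6.5}$$

For $1\le j\le r$, let $D_j$ be the set of tours containing the path $p_j,\dots,p_r,q_r,\dots,q_j$. Then $D_1\subset\dots\subset D_r$, and $D_1$ consists of the tour named in the theorem.

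Fix $j<r$ and write $P=p_{j+1}$, $Q=q_{j+1}$, $p=p_j$, $q=q_j$. Call the cities of index less than $j$ *inner*. A tour in $D_{j+1}$ consists of the prescribed path and a *free path* from $P$ to $Q$ through $p$, $q$ and the inner cities.

Call the five edges in Table 2 *special*. Their savings are found by dividing all coordinates by $\lambda^j$, which gives $p=1$, $q=\mathrm i$, $P=600-800\,\mathrm i$ and $Q=800+600\,\mathrm i$.

| edge | $Pp$ | $Qq$ | $Qp$ | $Pq$ | $pq$ |
|---|---|---|---|---|---|
| saving$/1000^j$, to four places | 1.5997 | 1.5997 | 1.7998 | 0.1998 | 0.5858 |
| score | 8 | 8 | 9 | 1 | 3 |

Table 2

The *pattern* of $x\in D_{j+1}$ is its set of special edges, and its score $\sigma(x)$ is the sum of their scores. By Table 2 and (6.5), there is a constant $c_j$ such that

$$\left|\frac{f(x)-c_j}{1000^j}+\frac{\sigma(x)}5\right|<0.02\qquad(x\in D_{j+1}). \tag{6.6}$$

So within $D_{j+1}$ a higher score means a strictly shorter tour.

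For $j\ge2$ the free path must visit an inner city, so the special edges cannot connect $P$ to $Q$. Also $P$ and $Q$ each meet only one edge of the free path. Table 3 lists all possible patterns. None has more than two edges.

| pattern | score | pattern | score |
|---|---|---|---|
| $\emptyset$ | 0 | $\{Qp\}$ | 9 |
| $\{Pq\}$ | 1 | $\{Pq,Qp\}$ | 10 |
| $\{pq\}$ | 3 | $\{Pp,pq\}$, $\{Qq,pq\}$ | 11 |
| $\{Pq,pq\}$ | 4 | $\{Qp,pq\}$ | 12 |
| $\{Pp\}$, $\{Qq\}$ | 8 | $\{Pp,Qq\}$ | 16 |

Table 3

**Lemma 6.3.** *Every tour in $D_j$ is shorter than every tour outside $D_j$.*

**Proof.** For $j=r$, compare $s(p_rq_r)=(2-\sqrt2)1000^r$ with (6.5). Now proceed downward in $j$. For $2\le j<r$, the set $D_j$ consists of the tours in $D_{j+1}$ of score 16, and (6.6) applies. Finally, $D_2$ has two tours, of scores 19 and 13 at level $j=1$, and the first is the member of $D_1$. □

This proves the assertion about the optimum. It also shows that a descent never leaves $D_j$, and that a steepest step enters $D_j$ whenever some move does.

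**Lemma 6.4.** *Let $2\le j<r$. Suppose a steepest descent from $x\in D_{j+1}\setminus D_j$ reaches $D_j$. Then $x$ has a nonempty pattern, and the descent enters $D_j$ within two steps, each of which raises the score.*

**Proof.** Only moves within $D_{j+1}$ need be considered. The two edges added by a move are disjoint. So a move which adds two special edges must exchange $\{Pq,Qp\}$ and $\{Pp,Qq\}$.

Direct the free path from $P$ to $Q$. If $v\in\{p,q\}$ is not adjacent to $Q$, let *turning at $v$* mean reversing the section from $v$ to the predecessor of $Q$. This removes the edges entering $v$ and $Q$, and adds $Qv$ and the edge joining their predecessors.

*The patterns $\emptyset$, $\{Qp\}$ and $\{Qp,pq\}$.* No move from these adds two special edges, so none reaches score 16.

From $\emptyset$ the best possible score is 9, and turning at $p$ attains it. The steepest step therefore gives $\{Qp\}$. From $\{Qp\}$, reversing the section from $q$ to the predecessor of $p$ gives score 12. The steepest step therefore gives $\{Qp,pq\}$. Every improving move from $\{Qp,pq\}$ keeps that pattern. So a steepest descent which meets one of these three patterns never reaches $D_j$.

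*The patterns $\{Pp\}$, $\{Pp,pq\}$, $\{Pq,Qp\}$, $\{Qq\}$ and $\{Qq,pq\}$.* For the first three, turning at $q$ leads into $D_j$. For the last two, use the corresponding move with the roles of $P,p$ and $Q,q$ interchanged. The steepest step enters $D_j$.

*The patterns $\{Pq\}$, $\{pq\}$ and $\{Pq,pq\}$.* Turn at $p$ in the first case, and at the earlier of $p,q$ in the other two. The resulting score is at least 10. So the steepest step gives a score of at least 10, and leads either into $D_j$ or to one of the patterns already treated. □

We now count backward. Put $b_j=|M^+(f)\cap D_j|$, so that $b_1=1$ and $b_2=2$. Let $2\le j<r$ and $y\in D_j$. We bound the number of tours in $D_{j+1}$ having a steepest descent which first enters $D_j$ at $y$.

A step is determined by its result and the two edges it added. If it raises the score, one added edge is special, and there are at most 2 choices for that edge. Call the step *deep* if the other added edge joins two inner cities. This other edge has at most $2j$ choices for a deep step. Otherwise it has at most 5, since at most six edges of the free path meet $\{P,Q,p,q\}$. So a given tour is the result of at most $4j$ deep steps and at most 10 other steps raising the score.

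In a deep step both removed edges meet inner cities, so the number of special edges rises by one. By Lemma 6.4 the descent begins with at least one special edge, and no pattern has three. Hence at most one of its steps is deep. Counting descents of zero, one and two steps,

$$b_{j+1}\le\big[1+(10+4j)+(100+80j)\big]b_j\le140j\,b_j .$$

Any missing edge can be added to a tour by a move, so a descent from outside $D_r$ enters $D_r$ in one step. Therefore

$$|M^+(f)|\le n^2b_r\le n^2\,140^r\,r!\,.$$

For the lower bound, let $2\le j<r$ and $y\in M(f)\cap D_j$. Its free path has $2j-3$ edges joining inner cities. The move which removes one of these together with $Pp$ gives a tour $x\in D_{j+1}$ of pattern $\{Qq\}$.

Exactly two moves from $x$ add $Pp$. One returns to $y$, and the other removes an edge of the prescribed path. Thus $y$ is the only neighbor of $x$ in $D_j$, and by Lemma 6.3 the steepest step from $x$ goes to $y$. These tours $x$ are therefore distinct and lie in $M(f)$. Hence

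$$|M(f)\cap D_{j+1}|\ge(2j-2)\,|M(f)\cap D_j| ,$$

and multiplying over $j$ gives $|M(f)|\ge(r-2)!$. □
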